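\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Making Stable Neural Dynamical Systems Dissipative:\\ One Extra State Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far norm-based dissipativity conditions for discrete-time neural dynamics can be extended by changing the state representation. For differential equations, a theorem of Gr\"une, Sontag, and Wirth turns global asymptotic stability into exponential decay of the Euclidean norm by a change of coordinates. We show that its discrete-time analogue is false in every dimension $n\ge2$. We construct a finite ReLU network that is globally asymptotically stable, although each of its Lyapunov functions has infinitely many local maxima. No homeomorphism makes it exponentially stable, or makes any of its iterates decrease the norm outside a bounded set. We then prove a matching upper bound: every locally Lipschitz, globally asymptotically stable map of $\R^n$ embeds in a Euclidean contraction of $\R^{n+1}$ with any prescribed rate. Hence $n+1$ is the exact worst-case latent dimension for modeling stable dynamics by ReLU networks with contractive weights.
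\end{abstract}

\section{Introduction}

Deep neural networks are widely used as state transition maps in system identification and control, where the learned model is often required to be stable. Drgo\v{n}a, Tuor, Vasisht, and Vrabie~\cite{drgona} gave sufficient conditions for dissipativity and stability of such models. They write the network as a pointwise affine map, take the Euclidean norm as the storage function, and take the norm of the aggregate bias as the supply rate.

These conditions depend on the coordinates, and even a stable linear system can violate them. The natural improvement is to apply them after a nonlinear change of coordinates, which may be learned with the model. In continuous time, the choice of the norm as storage function then loses nothing. A globally asymptotically stable differential equation on $\R^n$, $n\ne4,5$, has coordinates in which the norm decreases exponentially~\cite{gsw}.

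In this work, we show that this improvement fails in discrete time, and we find the number of additional states needed to repair it. The obstruction is topological. A noninvertible map can wrap a small set onto a surface that encloses the same set. Stored energy is then at least as high inside the surface as on it, so the storage function has a local maximum. A norm has no local maximum in any coordinates. Bounded supply or transient overshoot can hide one such event. The main task is to produce infinitely many, with unbounded delays, from finitely many neurons and without losing stability. Our contributions are:
\begin{itemize}
\item A globally asymptotically stable ReLU network on $\R^n$, for each $n\ge2$, that is not conjugate to any exponentially stable system or to any network satisfying the global conditions of~\cite{drgona} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item An embedding of every locally Lipschitz, globally asymptotically stable system in a Euclidean contraction with one extra state, which is optimal (Theorem~\ref{thm:lift} and Corollary~\ref{cor:dim}).
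\item A lower bound on the approximation error of models whose storage function is convex in some coordinates. It holds on a fixed cube, for any width and depth (Theorem~\ref{thm:robust}).
\item A proof that the counterexample needs both bias terms and at least two states (Proposition~\ref{prop:easy}).
\end{itemize}

\section{Related Work}

For differential equations, Wilson~\cite{wilson} showed that level sets of smooth Lyapunov functions are homotopy spheres. Gr\"une, Sontag, and Wirth~\cite{gsw} used this to prove that asymptotic and exponential stability agree up to a change of coordinates. Extensions and related linearization theorems appear in~\cite{jongeneel,kvalheim}. Storage functions built from convex or invertible networks are a common way to learn stable dynamics~\cite{manek,lawrence,jongeneel2}.

In discrete time, smooth Lyapunov functions always exist~\cite{jiang}, and changes of coordinates relate asymptotic stability properties to summability estimates~\cite{tran}. For exponentially stable systems the norm decreases after a fixed number of steps, which underlies the converse theorem of~\cite{geiselhart}. Conjugacy of invertible maps to linear contractions is a classical topic~\cite{husch}. The work closest to our lower bound is that of Zoboli, Astolfi, and Andrieu~\cite{zoboli}, who exhibit a discrete-time Lyapunov function with no sublevel set homeomorphic to a ball. Their statement concerns one Lyapunov function, while ours concerns all Lyapunov functions of a system and of its iterates. Other examples rule out polynomial or analytic Lyapunov functions for vector fields~\cite{ahmadi,liu}, but these planar systems still fall under~\cite{gsw}. We know of no earlier globally asymptotically stable map of $\R^n$ that was shown not to be conjugate to an exponentially stable one.

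Our upper bound is a converse of the Banach fixed point theorem. Janos~\cite{janos} and Meyers~\cite{meyers} make a stable map contractive in a new abstract metric. Embeddings in linear dynamics on infinite-dimensional Hilbert space are given in~\cite{edelstein} for maps and in~\cite{mccann} for flows. We keep the idea of weighting nested invariant sets, and combine it with homogeneous coordinates to obtain the Euclidean metric in dimension $n+1$. To pass from a contraction to a network with contractive weights, we use Goujon's universality theorem~\cite{goujon}; see also~\cite{murari}.

Our counterexample alternates periodic kicks with a shear caused by travel time. This mechanism is familiar from the standard and Fermi--Ulam maps~\cite{lichtenberg}. Here the kicks are noninvertible and serve a different purpose.

\section{Methods}

We first isolate a property shared by the conditions of~\cite{drgona} and by exponential stability. We then construct a stable network that lacks it in all coordinates, and finally recover it with one extra state. The published results that we use are stated in the Appendix.

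\subsection{Dissipativity Conditions and Piecewise Affine Maps}

Consider the system $x_{t+1}=f(x_t)$, where $f:\R^n\to\R^n$ is continuous, and write $f^t$ for the $t$-th iterate. We call $f$ \emph{globally asymptotically stable} (GAS) if the origin is a Lyapunov stable fixed point that attracts every trajectory. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Local maxima need not be strict.

A network $g$ with weights $W_0,\dots,W_L$ is written in~\cite{drgona} as
\begin{equation}
g(x)=A^\star(x)x+b^\star(x),\qquad A^\star(x)=W_L\Lambda_{L-1}(x)W_{L-1}\cdots\Lambda_0(x)W_0 .
\end{equation}
The diagonal matrices $\Lambda_l$ hold the secant slopes of the activations, and $b^\star$ collects the biases. On the whole state space, the conditions for dissipativity with bounded supply, for asymptotic stability, and for layerwise design read:
\begin{subequations}\label{eq:cond}
\begin{align}
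&\sup\nolimits_x\|A^\star(x)\|<1,\qquad \sup\nolimits_x\|b^\star(x)\|<\infty,\label{eq:c1}\\
&\|A^\star(x)\|+\|b^\star(x)\|/\|x\|<1\quad\text{for all }x\ne0,\label{eq:c2}\\
&\|W_l\|<1,\qquad\|\Lambda_l(x)\|\le1\quad\text{for all }l,x.\label{eq:c3}
\end{align}
\end{subequations}
Condition~\eqref{eq:c3} implies~\eqref{eq:c1}. A ReLU network has finitely many activation patterns, so for it~\eqref{eq:c1} is just the hypothesis $\|A^\star(x)\|<1$ of the main theorem of~\cite{drgona}.

\begin{definition}\label{def:nd}
\textit{Norm-dissipative system.} A map $g$ is \emph{norm-dissipative} if, for some $k\ge1$, the inequality $\|g^k(x)\|\le\|x\|$ holds outside a bounded set.
\end{definition}

\begin{remark}
Each condition in~\eqref{eq:cond} implies this property with $k=1$. The property also follows from any estimate
\begin{equation}\label{eq:ges}
\|g^t(x)\|\le C\lambda^t\|x\|+\beta\quad\text{for all }x,t,\qquad 0<\lambda<1,
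\end{equation}
by taking $C\lambda^k\le\frac12$ and $\|x\|\ge2\beta$. The case $\beta=0$ is global exponential stability.
\end{remark}

A \emph{piecewise affine} map is a continuous map that is affine on each of finitely many polyhedra covering its domain. On $\R^n$ these are exactly the ReLU networks (Theorem~\ref{thm:arora}). We write $a_+=\max\{a,0\}$. For $a\ge0$, let $\clip_a(v)$ be the vector with entries $\max\{-a,\min\{v_j,a\}\}$. It is piecewise affine jointly in $(a,v)$.

\begin{lemma}\label{lem:wrap}
Let $n\ge2$, and let $P\subset\R^n$ be a connected union of finitely many closed segments and closed $(n-1)$-dimensional cubes. Let $a,b\in P$ and $\delta>0$. There is a piecewise affine map $\Phi:\R\times\R^{n-2}\to P$ such that
\[
\Phi(s,y)=a\ \text{ for }s\le-\delta,\qquad \Phi(s,y)=b\ \text{ for }s\ge\delta,\qquad \Phi([-\delta,\delta]^{n-1})=P .
\]
Each cube of $P$ is the image of a subcube of $[-\delta,\delta]^{n-1}$ on which $\Phi$ is affine.
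\end{lemma}

\begin{proof}
Write the cubes as $p_k+L_k[-1,1]^{n-1}$ with $L_k$ linear. Any two points of $P$ are joined by a polygonal path in $P$. Hence there is a piecewise affine path $\gamma:\R\to P$ that equals $a$ for $s\le-\delta$, equals $b$ for $s\ge\delta$, traverses all the segments, and rests at $p_k$ on an interval $[s_k-2\eta,s_k+2\eta]$. We take these intervals disjoint and inside $(-\delta,\delta)$. The map
\[
\kappa(v)=\clip_{\min\{1,(2-\|v\|_\infty)_+\}}(v),\qquad v\in\R^{n-1},
\]
takes values in $[-1,1]^{n-1}$, is the identity on that cube, and vanishes for $\|v\|_\infty\ge2$. Put
\[
\Phi(s,y)=\gamma(s)+\sum_kL_k\,\kappa\big((s-s_k,y)/\eta\big).
\]
The $k$-th summand is nonzero only while $\gamma$ rests at $p_k$, and all the claims follow.
\end{proof}

\subsection{Stable Neural Dynamics Without Norm-Dissipative Coordinates}

For $n\ge2$, write $x=(x_1,x_2,y)$ with $y\in\R^{n-2}$, and put $r(x)=|x_1|+|x_2|$. When $n=2$, all terms involving $y$ are omitted. Consider the disjoint open parallelepipeds
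\begin{equation}
Q_m=\big\{x:\ \|(x_2-\tfrac12,\ x_1+x_2-m,\ y)\|_\infty<\tfrac14\big\},\qquad m\in\mathbb N .
\end{equation}

\begin{theorem}[A Stable Network with Self-Enclosing Sets]\label{thm:main}
For every $n\ge2$ there is a ReLU network $f:\R^n\to\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] It vanishes near the origin, and every trajectory reaches the origin in finite time. In particular, $f$ is GAS.
\item[(ii)] For every integer $m\ge300$,
\begin{equation}\label{eq:cover}
f^{4m+28}(Q_m)\supset\partial Q_m\cup\partial Q_{m+1}.
\end{equation}
Each point of the right-hand side is reached from $Q_m$ at that time by a trajectory along which $r\ge m-1$.
\end{enumerate}
\end{theorem}

Far from the origin, the state will circulate at unit speed along the squares $r=\text{const}$ and pass one station in each quadrant. Crossing a quadrant takes about $r$ steps, so the position on arrival reveals $r$ modulo $1$. In this way finitely many affine pieces produce a return map that is periodic in $r$. The first two stations raise $r$ for states near a lattice. The third wraps these states around two lattice cells, and the fourth lowers $r$ for all states. A wrapped state lies outside the cells, so it loses height on its next lap.

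\begin{proof}
\emph{Step 1: The wrapping map.} Let
\[
Y=[-1,1]^{n-2},\qquad G=(\Z^2\times\{0\})+(-\tfrac14,\tfrac14)^n,\qquad S_j=\{z\in\R^n:\|z-(1,j,0)\|_\infty=\tfrac14\}.
\]
Let $P$ be the union of $S_1$, $S_2$, and the following four segments in the plane $y=0$:
\[
[-\tfrac32,\tfrac32]\times\{\tfrac12\},\qquad \{\tfrac32\}\times[-\tfrac12,\tfrac12],\qquad \{1\}\times[\tfrac12,\tfrac34],\qquad \{1\}\times[\tfrac54,\tfrac74].
\]
The set $P$ is connected and disjoint from $G$. Take $\Phi$ from Lemma~\ref{lem:wrap} with $a=(-\frac32,\frac12,0)$, $b=(\frac32,-\frac12,0)$, and $\delta=\frac18$. For $|s|\le\frac12$ and $y\in Y$ define
\[
\Gamma(s,y)=(\Gamma_1,\Gamma_2,\Gamma_3)=\Phi(s,y)+\big(0,0,\clip_{(4|s|-1)_+}(y)\big)\in\R\times\R\times Y.
\]
For $|s|\le\frac14$ this point lies in $P$. For $|s|\ge\frac14$ its first two coordinates are those of $a$ or $b$. Therefore
\begin{subequations}
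\begin{align}
&\Gamma(\pm\tfrac12,y)=(\pm\tfrac32,\mp\tfrac12,y),\label{eq:g1}\\
&\Gamma\notin G,\qquad -\tfrac12\le\Gamma_1+2\Gamma_2\le6,\qquad -\tfrac12\le\Gamma_2\le\tfrac94,\label{eq:g2}\\
&\Gamma\big([-\tfrac18,\tfrac18]^{n-1}\big)\supset S_1\cup S_2.\label{eq:g3}
\end{align}
\end{subequations}

\emph{Step 2: The map away from the origin.} Let $\Omega=\{x:r(x)\ge30,\ y\in Y\}$, and let $J$ be the counterclockwise rotation of the plane by a right angle. We parametrize quadrant $i\in\Z/4\Z$ by the affine coordinates
\[
[i;s,r,y]=\big(J^i(r-s-\tfrac12,\ s+\tfrac12),\ y\big),\qquad -\tfrac12\le s\le r-\tfrac12 .
\]
For $s\ge r-\frac12$ we set $[i;s,r,y]=[i+1;s-r,r,y]$. The two definitions agree at $s=r-\frac12$. In quadrant $0$, the set $Q_m$ is given by $\|(s,r-m,y)\|_\infty<\frac14$.

Station $i$ is the part of quadrant $i$ where $s\le\frac12$ if $i=0,1,2$, and where $s\le\frac32$ if $i=3$. Define $F$ on $\Omega$ by
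\begin{equation}
F[i;s,r,y]=\begin{cases}[i;\,u+1,\,r+w,\,y']&\text{on station }i,\\ [i;\,s+1,\,r,\,y]&\text{elsewhere.}\end{cases}
\end{equation}
Here $u,w,y'$ are listed in Table~\ref{tab:stations}, in which $\Gamma=\Gamma(s,y)$ and
\[
c(s)=2\big(s-\clip_{1/4}(s)\big),\qquad h=\min\big\{8,\ (16-64\|(s,y)\|_\infty)_+,\ (r-200)_+\big\}.
\]

\begin{table}[h]
\centering
\begin{tabular}{clll}\toprule
Station & $u$ & $w$ & $y'$\\ \midrule
0 & $c(s)+h$ & $h$ & $y$\\
1 & $c(s)$ & $h$ & $y$\\
2 & $\Gamma_1+2\Gamma_2$ & $\min\{\Gamma_2+s,\ (r-100)_+\}$ & $\Gamma_3$\\
3 & $s$ & $-16\,(1-|s-\frac12|)$ & $y$\\ \bottomrule
\end{tabular}
\caption{The action of the four stations.}\label{tab:stations}
\end{table}

We have $c(s)=0$ for $|s|\le\frac14$ and $c(\pm\frac12)=\pm\frac12$. Also $h=0$ whenever $\|(s,y)\|_\infty\ge\frac14$ or $r\le200$. Together with~\eqref{eq:g1}, this gives $(u,w,y')=(s,0,y)$ at both ends of the $s$-interval of every station. Hence $F$ is continuous and piecewise affine.

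By~\eqref{eq:g2}, all stations satisfy $-\frac12\le u\le9$ and $-16\le w\le8$, and station $2$ satisfies $-1\le w\le3$. Thus a station sends the state to a position $u+1\in[\frac12,10]$ at a radius of at least $14$, within the same quadrant.

\emph{Step 3: The return map.} Let $\Sigma_i$ be the part of quadrant $i$ where $-\frac12\le s<\frac12$. As long as a trajectory of $F$ stays in $\Omega$, it visits these four sets in cyclic order. Stations $0,1,2$ act once per visit. Station $3$ acts at $s$ and at $s+1$, and changes $r$ in total by $-16(\frac12+s)-16(\frac12-s)=-16$.

A \emph{lap} is a passage from $\Sigma_0$ to $\Sigma_0$. Let $z_i=(s_i,r_i,y_i)$, $i=0,\dots,4$, be the coordinates at the successive visits in a lap. Let $N_i$ be the number of steps from $z_i$ to $z_{i+1}$. Then
\begin{equation}\label{eq:passage}
r_{i+1}=r_i+w_i,\qquad s_{i+1}=u_i+N_i-r_{i+1}\in[-\tfrac12,\tfrac12),
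\end{equation}
where $(u_i,w_i)$ is the table entry at $z_i$ for $i\le2$, and $(u_3,w_3)=(s_3,-16)$. The range of $s_{i+1}$ determines the integer $N_i$. Since $u_0-w_0=c(s_0)$, we have
\begin{equation}\label{eq:read}
|s_0|\le\tfrac14\quad\Longrightarrow\quad s_1=N_0-r_0,\qquad |s_1|=\dist(r_0,\Z).
\end{equation}
We distinguish three cases.
\begin{enumerate}
\item[(A)] If $r_0\le200$, then $w_0=w_1=0$, and $r_4\le r_0+3-16=r_0-13$.
\item[(B)] Suppose $z_0\notin G$. If $\|(s_0,y_0)\|_\infty\ge\frac14$, then $w_0=0$. Otherwise $\dist(r_0,\Z)\ge\frac14$, and $w_1=0$ by~\eqref{eq:read}. In both situations $r_4\le r_0+8+3-16=r_0-5$.
\item[(C)] Suppose $z_0\in G$ and $r_0>200$. Then $r_4\le r_0+8+8+3-16=r_0+3$. By~\eqref{eq:read}, $|s_1|<\frac14$, so $u_1=0$ and $s_2+r_2=N_1$. Since $r_2>200$, we have $w_2=\Gamma_2+s_2$, and thus $r_3=N_1+\Gamma_2$. Applying~\eqref{eq:passage} twice gives $s_4=\Gamma_1+2\Gamma_2+N_2+N_3-r_3-r_4$ with $r_4=r_3-16$. Hence
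\begin{equation}\label{eq:return}
z_4=\Gamma(s_2,y_0)+\big(N_2+N_3-2N_1+16,\ N_1-16,\ 0\big).
\end{equation}
The set $G$ is invariant under $\Z^2\times\{0\}$, so $z_4\notin G$ by~\eqref{eq:g2}.
\end{enumerate}
Every lap therefore either lowers $r$ by at least $5$, or raises it by at most $3$ and is followed by a lap that lowers it by at least $5$. Consequently,
\begin{equation}\label{eq:exit}
\text{no trajectory of $F$ stays in $\Omega$ forever.}
\end{equation}

\emph{Step 4: The network and its stability.} Define
\begin{equation}
f(x)=\begin{cases}0,&r(x)\le30,\\ \clip_{2r(x)-60}\big(F(x_1,x_2,\clip_1(y))\big),&r(x)\ge30.\end{cases}
\end{equation}
This map is piecewise affine on $\R^n$, so it is a ReLU network. After one step, every trajectory has $y\in Y$. If $y\in Y$ and $r\ge100$, then $\|F(x)\|_\infty\le r+8\le2r-60$, so $f(x)=F(x)$. By~\eqref{eq:exit}, every trajectory $(x_t)$ enters the compact set $K=\{r\le100,\ y\in Y\}$.

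On $K$ all stations have $w\le0$. Thus $K$ is invariant, and from then on $r(x_t)$ is nonincreasing, with a limit $\bar r$. Let $\bar x$ be a limit point of the trajectory. By continuity, $r(f^t(\bar x))=\bar r$ for all $t\ge0$. Suppose that $\bar r>0$. Then $\bar r>30$, since otherwise $f(\bar x)=0$. Along the trajectory of $\bar x$, the outer clipping cannot alter the first two coordinates, because that would lower $r$. Its threshold is therefore at least $\bar r/2>1$, so it does not alter $y$ either. This trajectory then follows $F$ and stays in $\Omega$, contradicting~\eqref{eq:exit}. Hence $\bar r=0$. For some $t$ we have $r(x_t)\le30$ and $x_{t+1}=0$, which proves (i).

\emph{Step 5: The enclosure.} Fix $m\ge300$, $j\in\{1,2\}$, and $v\in\R^n$ with $\|v\|_\infty=\frac14$. By~\eqref{eq:g3} there is $(\xi,y)\in[-\frac18,\frac18]^{n-1}$ with $\Gamma(\xi,y)=(1,j,0)+v$. Start a lap at the point of $Q_m$ with coordinates
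\[
z_0=(0,\ m+\rho,\ y),\qquad \rho=\frac{9+\xi}{63}\in(\tfrac18,\tfrac14).
\]
Station $0$ gives $u_0=w_0=8$. By~\eqref{eq:passage},
\[
r_1=m+\rho+8,\qquad N_0=m,\qquad s_1=-\rho .
\]
Station $1$ gives $u_1=0$ and $w_1=16-64\rho$, so
\[
r_2=m+24-63\rho=m+15-\xi,\qquad N_1=m+15,\qquad s_2=\xi .
\]
We are in case (C). Since $s_4\in[-\frac12,\frac12)$, formula~\eqref{eq:return} forces $N_2+N_3=2N_1-17$ and
\[
z_4=(0,\ m+j-1,\ 0)+v .
\]
This is an arbitrary point of $\partial Q_{m+j-1}$. The lap takes $N_0+3N_1-17=4m+28$ steps. Along it $r\ge m-\frac14$ and $y\in Y$, so it is also a trajectory of $f$. This proves (ii).
\end{proof}

\begin{corollary}[Obstruction in All Coordinates]\label{cor:main}
Let $f$ be the network of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Let $V:\R^n\to\R$ be continuous, let $k\ge1$, and suppose that $V(f^k(x))\le V(x)$ outside a bounded set. Then $V$ has a local maximum in $Q_m$ for infinitely many $m$.
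\item[(b)] There is no homeomorphism $T$ of $\R^n$ for which $g=T\circ f\circ T^{-1}$ is norm-dissipative. In particular, $g$ is never globally exponentially stable, never satisfies~\eqref{eq:ges}, and is never a network that satisfies one of the conditions~\eqref{eq:cond}.
\item[(c)] Every compact set $B\supset Q_{300}$ with $f(B)\subset B$ has a disconnected complement. Thus, in any coordinates, all sufficiently large balls about the origin fail to be invariant.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take any large $m$ such that $k$ divides $m+7$. The trajectories in Theorem~\ref{thm:main}(ii) avoid the exceptional bounded set, and their length is a multiple of $k$. Hence for every $x'\in\partial Q_m$ there is $x\in Q_m$ with $V(x')\le V(x)$. The maximum of $V$ on the closure of $Q_m$ is therefore attained in the open set $Q_m$.

(b) Otherwise $V(x)=\|T(x)\|$ would satisfy the hypothesis of (a). Since $T$ is an open map, this function has no local maximum.

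(c) Suppose that $\R^n\setminus B$ is connected. If $Q_m\subset B$ and $m\ge300$, then $\partial Q_{m+1}\subset B$ by~\eqref{eq:cover}. The complement of $B$ is connected and unbounded, and it avoids $\partial Q_{m+1}$. It therefore avoids $Q_{m+1}$. By induction $B$ contains every $Q_m$ with $m\ge300$, which contradicts compactness.
\end{proof}

\begin{remark}
Replacing the norm by a learned storage function does not help for this system. The values that a function on $\R^n$ takes at its local maxima form a countable set, since each is its maximum over a rational ball. If the function is definable in an o-minimal structure, this set is definable and hence finite. By (a), no such function can be both radially unbounded and nonincreasing along $f$. By Theorem~\ref{thm:wilkie}, this excludes polynomials and all finite networks with ReLU, ELU, tanh, sigmoid, softplus, or GELU activations as global Lyapunov functions.
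\end{remark}

\subsection{Design of Dissipative Dynamics with One Extra State}

We now allow the state space to be embedded in a larger one. The latent vector will record the original state in its direction and the stored energy in its length.

\begin{theorem}[Contractive Lift]\label{thm:lift}
Let $f:\R^n\to\R^n$ be locally Lipschitz and GAS, and let $0<\lambda<1$. There are a locally Lipschitz, proper, injective map $E:\R^n\to\R^{n+1}$ and a map $g:\R^{n+1}\to\R^{n+1}$ such that $E(0)=0$, $g(0)=0$, and
\begin{equation}
E\circ f=g\circ E,\qquad \|g(\zeta)-g(\zeta')\|\le\lambda\|\zeta-\zeta'\|\quad\text{for all }\zeta,\zeta'\in\R^{n+1}.
\end{equation}
For $x\ne0$, the vector $E(x)$ is a positive multiple of $(x,1)$.
\end{theorem}

\begin{proof}
Let $V$ be a smooth Lyapunov function as in Theorem~\ref{thm:converse}. We first choose increasing levels $(v_j)_{j\in\Z}$, tending to $0$ and to $\infty$ at the two ends, such that the compact sets $K_j=\{V\le v_j\}$ satisfy
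\begin{equation}\label{eq:nest}
f(K_{j+2})\subset K_j .
\end{equation}
For $k\in\Z$, let $d_k>0$ be the smaller of $2^{k-1}$ and the minimum of $V-V\circ f$ on $\{2^{k-1}\le V\le2^{k+1}\}$. If $v\in[2^k,2^{k+1}]$ and $V(x)\le v$, then $V(f(x))\le v-d_k$. Divide each interval $[2^k,2^{k+1}]$ into at least two equal parts of length at most $\frac12\min\{d_k,d_{k+1}\}$, and let $(v_j)$ list all the endpoints. If $v_{j+2}\in(2^k,2^{k+1}]$, then $v_{j+2}-v_j\le d_k$. This gives~\eqref{eq:nest}.

Put $\Delta_j=v_j-v_{j-1}$. Consider any positive sequence $(a_j)_{j\in\Z}$ with
\begin{equation}\label{eq:ratio}
a_{j+1}/a_j\ge\max\{2,\ \Delta_{j+1}/\Delta_j\}.
\end{equation}
Let $\psi(0)=0$ and $\psi(v_j)=a_j$, and interpolate linearly between consecutive levels. The function $\psi$ is continuous, increasing, and unbounded. Since $a_j/\Delta_j$ is nondecreasing, $\psi$ has Lipschitz constant at most $a_j/\Delta_j$ on $[0,v_j]$. Define
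\begin{equation}
E(x)=\psi(V(x))\,\iota(x),\qquad \iota(x)=\frac{(x,1)}{\sqrt{1+\|x\|^2}} .
\end{equation}
Then $E(0)=0$, the map $E$ is proper, and
\[
\Lip(E|_{K_j})\le a_j\big(\Lip(V|_{K_j})/\Delta_j+\Lip(\iota|_{K_j})\big).
\]
On compact sets, $f$ is Lipschitz and $\iota$ is bi-Lipschitz. By~\eqref{eq:nest}, there are therefore constants $M_j$, independent of the sequence $(a_j)$, such that
\begin{equation}\label{eq:upper}
\|E(f(x))-E(f(x'))\|\le a_jM_j\,\|\iota(x)-\iota(x')\|\qquad\text{for }x,x'\in K_{j+2}.
\end{equation}
Now fix the sequence by $a_0=1$ and $a_{j+1}/a_j=\max\{2,\Delta_{j+1}/\Delta_j,2M_j/\lambda\}$ for all $j\in\Z$. It satisfies~\eqref{eq:ratio}.

For unit vectors $e,e'$ and numbers $\alpha\ge\alpha'\ge0$, the triangle inequality gives
\[
\alpha\|e-e'\|\le\|\alpha e-\alpha'e'\|+(\alpha-\alpha')\le2\|\alpha e-\alpha'e'\| .
\]
Take $x\ne x'$ with $V(x)\ge V(x')$. Then $V(x)>0$, and we can choose $j$ with $v_{j+1}\le V(x)\le v_{j+2}$. The last inequality yields
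\begin{equation}\label{eq:lower}
\|E(x)-E(x')\|\ge\tfrac12a_{j+1}\|\iota(x)-\iota(x')\|>0 .
\end{equation}
Thus $E$ is injective. Both points lie in $K_{j+2}$, and $a_jM_j\le\frac12\lambda a_{j+1}$. Comparing~\eqref{eq:upper} with~\eqref{eq:lower} shows that $E\circ f\circ E^{-1}$ is $\lambda$-Lipschitz on $E(\R^n)$. Kirszbraun's theorem extends it to the required map $g$.
\end{proof}

\begin{definition}
\textit{Certified latent representation.} A continuous injective map $E:\R^n\to\R^d$ is a \emph{certified latent representation} of $f$ if the following holds. For every compact $K\subset\R^n$ and every $\varepsilon>0$, some ReLU network $\hat g:\R^d\to\R^d$ satisfies~\eqref{eq:c3} and
\begin{equation}\label{eq:track}
\|\hat g^{\,t}(E(x))-E(f^t(x))\|\le\varepsilon\qquad\text{for all }x\in K,\ t\ge0 .
\end{equation}
\end{definition}

\begin{corollary}[Optimal Latent Dimension]\label{cor:dim}
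Let $n\ge2$. The least $d$ such that every GAS ReLU network on $\R^n$ has a certified latent representation in $\R^d$ is $d=n+1$. The same holds for the class of all locally Lipschitz GAS maps.
\end{corollary}

\begin{proof}
Take $E$ and $g$ from Theorem~\ref{thm:lift} with $\lambda=\frac12$. Enlarge $K$ to a sublevel set of a Lyapunov function, so that it is invariant. By Theorem~\ref{thm:goujon}, some ReLU network $H$ with weights of norm at most one is within $\varepsilon$ of $2g$ on $E(K)$. Put $\hat g=\frac12H$. ReLU is positively homogeneous, so the factor $\frac12$ can be spread over all weights after rescaling the biases. Hence $\hat g$ satisfies~\eqref{eq:c3} and is $\frac12$-Lipschitz. The errors $e_t$ in~\eqref{eq:track} obey $e_0=0$ and $e_{t+1}\le\frac12e_t+\frac12\varepsilon$, so $e_t\le\varepsilon$.

Conversely, suppose that the network $f$ of Theorem~\ref{thm:main} has a representation with $d\le n$. Every $\hat g$ is $1$-Lipschitz. Apply~\eqref{eq:track} with $K=\{0,x\}$ and $t=1$, and let $\varepsilon\to0$. This shows that $V(x)=\|E(x)-E(0)\|$ satisfies $V\circ f\le V$. After padding with zeros, $E$ is a continuous injection of $\R^n$ into itself, and it is open by invariance of domain. Thus $V$ has no local maximum, contradicting Corollary~\ref{cor:main}(a).
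\end{proof}

\begin{remark}
The map $E$ of Theorem~\ref{thm:lift} is a homeomorphism onto a closed set, so its inverse extends to a continuous decoder on $\R^{n+1}$. Decoded trajectories therefore also approximate those of $f$ uniformly in time. The theorem gives no bound on the conditioning of this decoder.
\end{remark}

\section{Case Studies}

\subsection{Approximation Error on a Bounded Region}

Theorem~\ref{thm:main} uses an unbounded state space to defeat bounded supply and overshoot. If the storage function must not increase at any step, one enclosure is enough, and it survives approximation errors.

\begin{theorem}[Robust Obstruction]\label{thm:robust}
Let $n\ge2$, $q=(10,0,\dots,0)$, and $\mathcal X=q+[-1,1]^n$. There is a ReLU network $f_0:\R^n\to\R^n$ that vanishes near the origin, satisfies $f_0\circ f_0=0$, and has the following property. If $\hat f:\mathcal X\to\R^n$ and $V:\R^n\to\R$ are continuous and
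\[
\|\hat f(x)-f_0(x)\|_\infty\le1,\qquad V(\hat f(x))\le V(x)\qquad\text{for all }x\in\mathcal X,
\]
then $V$ has a local maximum in $q+(-5,5)^n$.
\end{theorem}

\begin{proof}
Consider the $2n$ plates
\[
P_i^\pm=\{q+v:\ v_i=\pm4,\ |v_j|\le7\text{ for }j\ne i\}.
\]
Let $P$ be their union with the segment from $0$ to $(6,0,\dots,0)$. This set is connected and avoids $q+(-4,4)^n$. Take $\Phi$ from Lemma~\ref{lem:wrap} with $a=b=0$ and $\delta=1$, and define
\[
f_0(q+v)=\Phi\big(v_1-3(\|v\|_\infty-1)_+,\ v_2,\dots,v_{n-1}\big).
\]
If $\|v\|_\infty\ge2$, the first argument is at most $-1$, so $f_0(q+v)=0$. Thus $f_0$ vanishes near the origin and on its own image.

Each plate is the affine bijective image under $f_0$ of an $(n-1)$-dimensional cube $D_i^\pm\subset\mathcal X$. Let $Z$ be the union of the compact sets $\hat f(D_i^\pm)$. It avoids $q+(-3,3)^n$. Let $U$ be the component of $\R^n\setminus Z$ that contains $\mathcal X$. We claim that $U\subset q+(-5,5)^n$.

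Otherwise there is a path $\gamma:[0,1]\to U$ that starts at $q$, stays in $q+[-5,5]^n$, and ends on a face of this cube. By the symmetry of the plates, we may assume that the face is $v_n=5$. The map $\phi=\hat f\circ(f_0|_{D_n^+})^{-1}$ moves each point of $P_n^+$ by at most $1$ in every coordinate. Consider
\[
\Psi(v,t)=\phi\big(q+(v,4)\big)-\gamma(t),\qquad (v,t)\in[-7,7]^{n-1}\times[0,1].
\]
For $j<n$, the coordinate $\Psi_j$ is positive where $v_j=7$ and negative where $v_j=-7$. Also $\Psi_n(v,0)\ge3$ and $\Psi_n(v,1)\le0$. By the Poincar\'e--Miranda theorem, $\Psi$ has a zero. Then $\gamma$ meets $Z$, which is impossible. This proves the claim.

Finally, $\partial U\subset Z\subset\hat f(\mathcal X)$, so $\max_{\partial U}V\le\max_{\mathcal X}V$. Since $\mathcal X\subset U$, the maximum of $V$ on the closure of $U$ is attained in the open set $U$.
\end{proof}

Let $T:\R^n\to\R^n$ be continuous and injective, and let $W$ be convex with a unique minimizer. Then $W\circ T$ has no local maximum. Every continuous model that does not increase such a storage function therefore differs from $f_0$ by more than $1$ somewhere on $\mathcal X$. This holds for any width, depth, and activation function, although $f_0$ brings every state to rest in two steps.

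\subsection{Effects of Bias Terms and State Dimension}

The next statement shows that Theorem~\ref{thm:main} cannot hold for bias-free or scalar networks. In the bias-free case, the storage function is the standard finite sum construction, as in~\cite{geiselhart}.

\begin{proposition}\label{prop:easy}
Let $f$ be a GAS ReLU network on $\R^n$, and let $0<\lambda<1$. If $f$ has no bias terms, or if $n=1$, then some homeomorphism $T$ of $\R^n$ with $T(0)=0$ satisfies $\|T(f(x))\|\le\lambda\|T(x)\|$ for all $x$.
\end{proposition}

\begin{proof}
A bias-free network is positively homogeneous. By Theorem~\ref{thm:lift}, its iterates converge to zero uniformly on the unit sphere. Hence $\|f^k(x)\|\le\frac12\|x\|$ for some $k$ and all $x$. Put $\mu=2^{-1/k}$ and $U(x)=\sum_{t=0}^{k-1}\mu^{-t}\|f^t(x)\|$. This function is continuous, positive definite, and positively homogeneous, and $U\circ f\le\mu U$. Choose $p\ge1$ with $\mu^p\le\lambda$. The radial homeomorphism $T(x)=U(x)^p\,x/\|x\|$, with $T(0)=0$, has the required property.

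For $n=1$, apply Theorem~\ref{thm:lift} with rate $\lambda/2$, and put $U(x)=\max_{0\le s\le1}\|E(sx)\|$. By the intermediate value theorem, every point between $0$ and $f(x)$ equals $f(sx)$ for some $s\in[0,1]$. Hence $U\circ f\le\frac\lambda2U$. The function $U$ is continuous and positive definite, and on each half-line it is nondecreasing in $|x|$ and unbounded. Therefore $T(x)=\operatorname{sign}(x)(2-e^{-|x|})U(x)$ is a homeomorphism. The claim follows from $U\le|T|\le2U$.
\end{proof}

\section{Conclusions}

We have determined how much a change of state representation can add to norm-based dissipativity conditions in discrete time. With the original number of states, these conditions remain incomplete in every dimension $n\ge2$. This is so even with arbitrary homeomorphisms, bounded supply, and decrease over several steps. In particular, asymptotic and exponential stability are topologically distinct for maps. With one extra state, every locally Lipschitz, globally asymptotically stable system becomes part of a Euclidean contraction. ReLU networks with contractive weights then approximate its trajectories from any compact set for all time. The lift is built from a Lyapunov function, and the size and conditioning of encoders that realize it remain to be studied.

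\section*{Appendix}

\subsection*{Mathematical Background}

\begin{theorem}[\cite{arora}]\label{thm:arora}
A map $\R^n\to\R^d$ is computed by a finite ReLU network if and only if it is continuous and piecewise affine with finitely many pieces.
\end{theorem}

\begin{theorem}[\cite{jiang}]\label{thm:converse}
If $f:\R^n\to\R^n$ is continuous and GAS, there is a smooth, positive definite, radially unbounded function $V$ with $V(f(x))<V(x)$ for all $x\ne0$.
\end{theorem}

\begin{theorem}[\cite{goujon}]\label{thm:goujon}
Every $1$-Lipschitz map between Euclidean spaces can be approximated uniformly on any compact set by ReLU networks whose weights all have spectral norm at most one.
\end{theorem}

\begin{theorem}[\cite{wilkie}]\label{thm:wilkie}
The real field expanded by the exponential function and the Gaussian error function is o-minimal. That is, every definable subset of $\R$ is a finite union of points and intervals.
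\end{theorem}

We also use three classical theorems. \emph{Kirszbraun's theorem} states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. \emph{Invariance of domain} states that a continuous injection $\R^n\to\R^n$ is open. The \emph{Poincar\'e--Miranda theorem} states that a continuous map from an $n$-dimensional box to $\R^n$ has a zero if, for each $j$, its $j$-th coordinate is nonpositive on one of the two faces normal to the $j$-th axis and nonnegative on the other.

\end{document}
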